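# A moving asymptotes algorithm with explicit solutions and a dimension-free rate governed by the best diagonal scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bachar, Estebenet, and Guessab proved geometric convergence of a moving asymptotes iteration with explicit subproblem solutions. Their hypotheses involve all the iterates and force the Hessian to be diagonally dominant. We keep their subproblems and give a new coordinatewise rule for the curvature parameters and the asymptotes. We assume that $\kappa^{-1}D\preceq\nabla^2f\preceq D$, on $\mathbb R^d$ or on an explicit ellipsoid around the starting point, for an *unknown* diagonal matrix $D$ with entries in a known interval $[m,M]$. With a restart period tuned to $\kappa$, the objective gap is reduced by a factor $\varepsilon$ after $O(\kappa\ell^3\log^4(2\kappa\ell)\log(2/\varepsilon))$ gradient evaluations, where $\ell=\lceil\log_2(2M/m)\rceil$. The bound does not depend on $d$. On $\mathbb R^d$ it holds from every starting point, and the tuning can be removed at a logarithmic cost. A second rule attains any prescribed factor above $(\kappa-1)/(\kappa+1)$, with constants and a required region that depend on $d$.

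**Key words.** method of moving asymptotes, geometric convergence, diagonal preconditioning, separable convex approximation, maximal inequality

**AMS subject classifications.** 65K05, 90C25, 90C30, 90C60

## 1. Motivation and theoretical background

Svanberg's method of moving asymptotes (MMA) [16] minimizes a sequence of separable rational models whose poles control the step in each variable. Globally convergent variants are studied in [6, 7, 17], among others. We consider the problem

$$\min_{x\in\Omega}f(x),\tag{1.1}$$

where $\Omega\subset\mathbb R^d$ is open and $f$ is twice differentiable. We write $f_{,j}=\partial f/\partial x_j$, $g^{(k)}=\nabla f(x^{(k)})$, and $\|u\|_P^2=\langle Pu,u\rangle$.

Bachar, Estebenet, and Guessab [1] introduced models whose minimizers have a closed form. Their main result [1, Theorem 3.4] gives convergence with a factor $\xi<1$ to the unique stationary point in the closed ball $B_r$ around $x^{(0)}$. It rests on four assumptions, M1–M4. Assumption M1 is $B_r\subset\Omega$, and M2 restricts the asymptotes in terms of a constant that we call $M_0$. Assumptions M3 and M4 require

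$$\Big\|\nabla f_{,j}(x)-\frac{f_{,j}(x^{(k-1)})}{x_j^{(k-1)}-x_j^{(k)}}\,e^{(j)}\Big\|\le\frac{\xi}{M_0},\qquad 0<|f_{,j}(x^{(0)})|\le\frac{r(1-\xi)}{M_0}.\tag{1.2}$$

Here $e^{(j)}$ is the $j$-th unit vector, and the first inequality must hold for all $x\in B_r$ and all $j,k$ for which the quotient is defined. Thus the Hessian is assumed to be nearly diagonal, and every step is assumed to match its diagonal. No procedure that guarantees the latter is given.

We replace these conditions by one on $f$ alone:

$$\kappa^{-1}D\preceq\nabla^2f(x)\preceq D\quad\text{for some positive diagonal matrix }D.\tag{1.3}$$

The assumptions of [1] imply (1.3) on $B_r$ with $\kappa=(1+\xi)/(1-\xi)$; see Proposition 3.2. More generally, (1.3) holds whenever $\mu I\preceq\nabla^2f\preceq LI$. The smallest possible value $\kappa_*$ of $\kappa$ is the condition number after the best rescaling of the variables. It is at most $L/\mu$ and can be arbitrarily smaller.

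If the best $D$ were known, the steps $-D^{-1}g^{(k)}$ would reach accuracy $\varepsilon$ in $O(\kappa_*\log(1/\varepsilon))$ iterations. The closest results we know of that do not use $D$ are the following.

- The spectral algorithm [1, Algorithm 3.3] is, by Lemma 2.1 below, an over-relaxed Barzilai–Borwein method [2]. For the unrelaxed method, Yang and Yuan [18] obtained the sharp local factor $(L-\mu)/(L+\mu)$, with $\mu,L$ the extreme Hessian eigenvalues at the solution. Global convergence can fail [3].
- The multidimensional backtracking of Kunstner, Portella, Schmidt, and Harvey [11] has a bound of $O(\sqrt d\,\kappa_*\log(1/\varepsilon))$ accepted steps. Its bound on rejected steps is $d$ times a logarithm.
- Gao, Chu, Ye, and Udell [5] remove the factor $\sqrt d$ asymptotically. With the optimal value known, their estimate has the form $(1-1/\kappa_*+C/\sqrt k)^k$, where $C$ depends polynomially on $L$ and on the size of the set of candidate scalings.
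- For an explicitly given matrix, Jambulapati et al. [9] compute a nearly optimal $D$ in time nearly linear in the number of nonzero entries and polynomial in $\kappa_*$.

Given crude bounds $m\le D_{jj}\le M$, our scheme has three properties.

1. An iteration costs one gradient and $O(d)$ operations. It uses no function value and no line search.
2. If (1.3) holds on $\mathbb R^d$, the scheme converges geometrically from every point. It is enough that (1.3) hold on an explicit ellipsoid, provided that a bound for $\kappa$ is known.
3. Its nonasymptotic complexity is $\kappa\log(1/\varepsilon)$, up to powers of logarithms of $\kappa$ and $M/m$, with no dependence on $d$.

To our knowledge, the third property is new for gradient methods in general. Like [1, Theorem 3.4], whose proof uses only the positivity of the curvature parameters, our theorem concerns the iteration [1, (3.15)–(3.17)]. We do not use the spectral value of those parameters, and Example 4.2 shows that [1, Algorithm 3.3] cannot satisfy such a bound.

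Several ingredients of the rule are borrowed. Lengthening steps under steady drift and shortening them under oscillation is the heuristic of Svanberg [16] and of Rprop [14]. Summing one-dimensional estimates over the coordinates is the approach of AdaGrad [4]. Doubling a step size after sustained gain appears in [15]. Relating it to the distance travelled and to gradient differences appears in [8, 10]. The difficulty in combining these ideas is that different coordinates attain their extreme values at different times. We overcome it with the lag estimate in Lemma 2.3(iii) and a dyadic maximal inequality.

Section 2 studies the rule for a single variable. Section 3 contains the multivariate algorithm and the convergence results. Section 4 gives two examples, and Section 5 discusses the limits of the analysis.

## 2. Univariate approximations and the step rule

Fix a point $\bar x$, a slope $g\ne0$, and a curvature parameter $S>0$. The asymptotes that are feasible in the sense of [1] are the numbers $a=\bar x+2\alpha g/S$ with $\alpha>1$. Up to an additive constant, the model [1, (2.1)] is

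$$\tilde f(x)=g(x-\bar x)+\frac S2(x-\bar x)^2\,\frac{\bar x-a}{x-a},\tag{2.1}$$

considered on the open half-line with endpoint $a$ that contains $\bar x$.

**Lemma 2.1.** *The unique minimizer of (2.1) is $\bar x-\theta(\alpha)g/S$, where*

$$\theta(\alpha)=2\alpha\Big(\sqrt{\alpha/(\alpha-1)}-1\Big).$$

*The function $\theta$ maps $(1,\infty)$ bijectively onto itself.*

*Proof.* Put $u=(\bar x-a)/(x-a)>0$. Then $\tilde f''=Su^3>0$ and $\tilde f'=g(1-\alpha+\alpha u^2)$. The derivative vanishes at $u=\sqrt{1-1/\alpha}$, which gives the minimizer. For this value, $\theta=2/(u(1+u))$, and $u$ ranges over $(0,1)$. ∎

Hence any step $-tg$ with $t>0$ is obtained by taking $S=\theta(\alpha)/t$. If $g=0$, we leave the variable unchanged.

The following rule selects $t$. Its input is an *arbitrary* real sequence $g_0,g_1,\dots$, because in several variables a partial derivative also responds to the motion of the other coordinates. Put

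$$y_k=g_{k+1}-g_k,\qquad Y_k=\Big(\sum_{i<k}y_i^2\Big)^{1/2},\qquad v_k=\max\Big\{Y_k,\ \max_{i\le k}|g_i|\Big\}.$$

**Definition 2.2 (step rule).** Let $p>0$, and let $\ell,Q\ge1$ be integers. Start with $t=p$ and $G=\sigma=0$. On receiving $g_k$, do the following.

1. If $v_k>G$, *reset*: set $G\leftarrow2v_k$, $t\leftarrow p$, $\sigma\leftarrow0$.
2. If there was no reset, and if $|\sigma|>QG$ and $t<2^\ell p$, *expand*: set $t\leftarrow2t$, $\sigma\leftarrow0$.
3. Put $t_k=t$, $G_k=G$, and $x_{k+1}=x_k-t_kg_k$. Set $\sigma\leftarrow\sigma+g_k$.

For a fixed horizon $n$, we write $a\oplus h=\min\{a+h,n\}$.

**Lemma 2.3.** *Let $n\ge0$ and $z\in\mathbb R$, and put*

$$X=\max_{k\le n}|x_k-z|,\qquad w=\sum_{k<n}t_kg_k^2.$$

*For every input sequence, the following statements hold.*

*(i) The next step satisfies $|x_{n+1}-x_n|\le\max\{p|g_n|,\,4X/Q\}$.*

*(ii) For $0\le i\le n$,*

$$\sum_{k=i}^{n-1}g_{k+1}(x_{k+1}-x_k)\le\sum_{k=i}^{n-1}\Big(-\frac12t_kg_k^2+\frac p2y_k^2\Big)+\frac{8Xv_n}{Q}.$$

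*(iii) For every integer $h\ge1$,*

$$\sum_{a<n}g_a(x_a-x_{a\oplus h})\le10\,\ell hw.$$

*(iv) For every $\kappa\ge1$,*

$$\sum_{k<n}g_k(x_k-z)\le\frac\kappa2w+8\ell QXv_n+\frac1{2\kappa\,2^\ell p}\sum_{k<n}(x_k-z)^2.$$

*Proof.* Divide the indices into *runs*, starting a new run at index $0$ and at every reset or expansion. Both $t_k$ and $G_k$ are constant on a run $R$, and we denote the latter value by $G_R$. Call a run *low* if its step size is less than $2^\ell p$. We first record three facts.

(a) Since $v_k$ is nondecreasing, $v_k\le G_k\le2v_k$. A low run continues only while $|\sigma|\le QG_R$, and each of its terms satisfies $|g_k|\le G_R$. So the sum of the $g_k$ has modulus at most $2QG_R$ over any initial segment of a low run, and at most $3QG_R$ over any subinterval.

(b) Each reset more than doubles $G$, and at most $\ell$ low runs share one value of $G$. Hence the sum of $G_R$ over all low runs that start at or before index $k$ is at most $2\ell G_k$.

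(c) Suppose $k\le n$ and $t_k>p$. The run containing $k$ began with an expansion. The preceding run, which we call $J_k$, therefore has step size $t_k/2$ and satisfies

$$\Big|\sum_{a\in J_k}g_a\Big|>QG_k>0.$$

The displacement over $J_k$ exceeds $t_kQG_k/2$ and is at most $2X$. Thus $t_kG_k\le4X/Q$.

Statement (i) follows from (c) and $|g_n|\le G_n$.

For (ii), write $g_{k+1}(x_{k+1}-x_k)=-\frac12t_kg_k^2+b_k$, where

$$b_k=-t_kg_ky_k-\tfrac12t_kg_k^2\le t_k\min\{y_k^2/2,\ G_k|y_k|\}.$$

If $t_k=p$, then $b_k\le py_k^2/2$. If $t_k>p$, then (c) and $Y_{k+1}+Y_k\le2G_k+|y_k|$ give

$$b_k\le\frac{4X}Q\min\Big\{\frac{y_k^2}{2G_k},|y_k|\Big\}\le\frac{8X}Q\,\frac{y_k^2}{2G_k+|y_k|}\le\frac{8X}Q(Y_{k+1}-Y_k).$$

Summing and using $Y_n\le v_n$ proves (ii).

For (iii), let $I_k=\{a\ge0:k-h<a\le k\}$ and $w_k=\sum_{a\in I_k}t_ag_a^2$. The left-hand side of (iii) equals

$$\sum_{k<n}t_kg_k\sum_{a\in I_k}g_a.\tag{2.2}$$

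Let $I_k'$ consist of the indices $a\in I_k$ with $t_a\ge t_k/2$. By the Cauchy–Schwarz inequality,

$$\sum_{a\in I_k'}|g_a|\le\sqrt{2hw_k/t_k}.\tag{2.3}$$

Suppose $I_k\ne I_k'$. Then $t_k>p$, and every index of $I_k\setminus I_k'$ precedes $J_k$. Hence $J_k\subset I_k'$, and (c) and (2.3) give $QG_k\le\sqrt{2hw_k/t_k}$. The set $I_k\setminus I_k'$ is a union of subintervals of distinct low runs. By (a) and (b), the sum of the $g_a$ over this set has modulus at most $6\ell QG_k$. Whether or not $I_k=I_k'$, we conclude that

$$\Big|\sum_{a\in I_k}g_a\Big|\le(1+6\ell)\sqrt{2hw_k/t_k}\le10\,\ell\sqrt{hw_k/t_k}.$$

Since $\sum_{k<n}w_k\le hw$, the expression (2.2) is at most

$$10\,\ell\sqrt h\sum_{k<n}\sqrt{t_k}\,|g_k|\sqrt{w_k}\le10\,\ell hw.$$

For (iv), let $\{a,\dots,b-1\}$ be the part of a low run $R$ that lies below $n$. The step size is constant there, so

$$\sum_{k=a}^{b-1}g_k(x_k-z)=\Big(\frac{x_a+x_b}2-z\Big)\sum_{k=a}^{b-1}g_k+\frac12\sum_{k=a}^{b-1}t_kg_k^2.$$

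The first term on the right is at most $2QG_RX$. By (a) and (b), these terms add up to at most $8\ell QXv_n$. At every index outside the low runs we have $t_k=2^\ell p$, and we use

$$g_k(x_k-z)\le\frac\kappa2t_kg_k^2+\frac{(x_k-z)^2}{2\kappa t_k}.$$

Adding these estimates proves (iv). ∎

The next lemma is a form of the classical dyadic argument of Rademacher and Menshov.

**Lemma 2.4.** *If $u_0,\dots,u_n$ are real numbers and $q\ge0$ is an integer with $2^q\ge n$, then*

$$\max_{k\le n}|u_k|\le|u_n|+\sum_{i=0}^q\sqrt{E_{2^i}},\qquad E_h=\frac1h\sum_{a<n}(u_{a\oplus h}-u_a)^2.$$

*Proof.* Put $u_a=u_n$ for $a>n$. Fix $k$, and let $U_h=h^{-1}\sum_{a=k}^{k+h-1}u_a$, so that $U_1=u_k$. The number

$$\delta_h=\frac1h\sum_{a=k}^{k+h-1}(u_{a+h}-u_a)$$

satisfies $|\delta_h|\le\sqrt{E_h}$. We have $U_{2h}-U_h=\delta_h/2$ for every $h$, and $u_n-U_h=\delta_h$ for $h=2^q$. Telescoping gives the claim. ∎

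## 3. The multivariate setting

### 3.1. The separable approximation and the algorithm

The multivariate model is $f(x^{(k)})$ plus one term of the form (2.1) for each variable. We run an independent copy of the step rule in each coordinate.

**Algorithm 3.1.** *Moving asymptotes with coordinatewise expansion and reset.*

**Step 1.** *Initialization.* Choose $x^{(0)}$, $\alpha>1$, $0<m\le M$, and an integer $Q\ge1$. Set $k\leftarrow0$ and

$$p=\frac1{2M},\qquad\ell=\Big\lceil\log_2\frac{2M}m\Big\rceil,\qquad T=\ell Q^2.$$

**Step 2.** *Step sizes.* If $T$ divides $k$, start $d$ new copies of the rule in Definition 2.2, with empty histories. For each $j$, pass $g_j^{(k)}$ to the $j$-th copy and obtain $t_j^{(k)}$.

**Step 3.** *Curvature parameters and asymptotes.* For each $j$, put

$$S_{jj}^{(k)}=\theta(\alpha)/t_j^{(k)},\qquad A_j^{(k)}=x_j^{(k)}+2\alpha g_j^{(k)}/S_{jj}^{(k)}.$$

**Step 4.** *Solution of the subproblem.* Put $x_j^{(k+1)}=x_j^{(k)}-t_j^{(k)}g_j^{(k)}$ for each $j$. Set $k\leftarrow k+1$ and return to Step 2.

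We call the $T$ iterations between two restarts a *cycle*. By Lemma 2.1, the same iterates result if one fixes $S_{jj}^{(k)}=4M$ and moves only the asymptotes, using $\alpha_j^{(k)}=\theta^{-1}(4Mt_j^{(k)})$.

### 3.2. A dimension-free convergence result

Let $\mathcal C\subset\Omega$ be convex and contain $x^{(0)}$. We suppose that $g^{(0)}\ne0$ and make the following assumptions.

**Assumption H1.** There are $\kappa\ge1$ and a diagonal matrix $D$ with entries in $[m,M]$ such that (1.3) holds for all $x\in\mathcal C$.

**Assumption H2.** With $\rho=\kappa\|g^{(0)}\|_{D^{-1}}$, the ellipsoid $\mathcal E=\{x:\|x-x^{(0)}\|_D\le7\rho\}$ lies in $\mathcal C$.

**Assumption H3.** With $\lambda=\log_2(8T)$, we have $Q\ge2000\,\ell\lambda^2\sqrt\kappa$.

Some comments are in order.

- The algorithm does not use $D$. If $\mu I\preceq\nabla^2f\preceq LI$, the entries of an optimal $D$ lie between $\mu$ and $\kappa_*L\le L^2/\mu$. So H1 holds with $\kappa=\kappa_*$, $m=\mu$, $M=L^2/\mu$, and $\ell\le2+2\log_2(L/\mu)$.
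- Assumption H2 takes the place of M1 and M4. It is automatic when $\mathcal C=\mathbb R^d$.
- Since $\lambda$ grows logarithmically in $Q$, there is an absolute constant $c$ such that H3 holds whenever $Q\ge c\,\ell\sqrt\kappa\log^2(2\kappa\ell)$.

The relation to the hypotheses of [1] is as follows.

**Proposition 3.2.** *Under Assumptions M1–M4 of [1], the Hessian is strictly diagonally dominant on $B_r$, and (1.3) holds there with $\kappa=(1+\xi)/(1-\xi)$. If M4 holds with its upper bound divided by $7$, then H2 holds with $\mathcal C=B_r$.*

*Proof.* Let $\Delta$ be diagonal with $\Delta_{jj}=f_{,j}(x^{(0)})/(x_j^{(0)}-x_j^{(1)})$, where $x^{(1)}$ is the first iterate in [1]. These entries are positive by Lemma 2.1. By [1, Lemma 3.7], $|x_j^{(1)}-x_j^{(0)}|\le M_0|f_{,j}(x^{(0)})|/\sqrt d$, so $\Delta_{jj}\ge\sqrt d/M_0$.

By (1.2), every row of $\Delta^{-1}\nabla^2f(x)-I$ has Euclidean norm at most $\xi/\sqrt d$, and hence absolute sum at most $\xi$. This gives strict diagonal dominance. It also bounds the spectral radius of that matrix by $\xi$. The matrix is similar to $\Delta^{-1/2}\nabla^2f(x)\Delta^{-1/2}-I$, so (1.3) holds with $D=(1+\xi)\Delta$.

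Finally, every $x\in\mathcal E$ satisfies $\|x-x^{(0)}\|\le7\kappa\|g^{(0)}\|/\min_jD_{jj}$. Under the strengthened M4, this is at most $r$. ∎

We can now state the main result.

**Theorem 3.3.** *Under Assumptions H1–H3, the function $f$ has exactly one stationary point $x_*$ in $\mathcal C$. The iterates of Algorithm 3.1 remain in $\mathcal E$, and for all $k\ge0$,*

$$f(x^{(k)})-f(x_*)\le\tfrac65\,2^{-\lfloor k/T\rfloor}\big(f(x^{(0)})-f(x_*)\big),\qquad\|x^{(k)}-x_*\|_D\le2\rho\,2^{-k/(2T)}.$$

*The factor $6/5$ can be omitted when $T$ divides $k$. For the least $Q$ satisfying H3 and $0<\varepsilon<1$, the objective gap is reduced by the factor $\varepsilon$ after*

$$O\big(\kappa\,\ell^3\log^4(2\kappa\ell)\,\log(2/\varepsilon)\big)$$

*gradient evaluations. The implied constant is absolute.*

The proof uses two lemmas. The first collects standard facts and checks that they are valid within $\mathcal C$. Put

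$$B(x',x)=f(x')-f(x)-\langle\nabla f(x),x'-x\rangle.$$

**Lemma 3.4.** *Under H1 and H2, there is a unique stationary point $x_*\in\mathcal C$. It minimizes $f$ on $\mathcal C$, and*

$$\|x^{(0)}-x_*\|_D\le\rho,\qquad f(x^{(0)})-f(x_*)\le\frac{\rho^2}{2\kappa}.$$

*The set $\mathcal K=\{x:\|x-x_*\|_D\le2\rho\}$ lies in $\mathcal E$, and for $x,x'\in\mathcal K$,*

$$\|x'-x\|_D^2\le2\kappa B(x',x),\qquad\|\nabla f(x')-\nabla f(x)\|_{D^{-1}}^2\le2B(x',x).\tag{3.1}$$

*Proof.* For $x,x'\in\mathcal C$, Taylor's formula and H1 give

$$\frac1{2\kappa}\|x'-x\|_D^2\le B(x',x)\le\frac12\|x'-x\|_D^2.\tag{3.2}$$

If $\|x-x^{(0)}\|_D=R$, it follows that $f(x)-f(x^{(0)})\ge(R^2-2\rho R)/(2\kappa)$. This bound is positive on the boundary of $\mathcal E$ and is never below $-\rho^2/(2\kappa)$. Thus $f$ has an interior minimizer $x_*$ on $\mathcal E$, with the stated gap. By strict convexity, $x_*$ minimizes $f$ on $\mathcal C$ and is its only stationary point there.

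Adding the lower bounds for $B(x,x_*)$ and $B(x_*,x)$ gives

$$\|x-x_*\|_D\le\kappa\|\nabla f(x)\|_{D^{-1}}\qquad(x\in\mathcal C).\tag{3.3}$$

In particular, $\|x^{(0)}-x_*\|_D\le\rho$ and $\mathcal K\subset\mathcal E$.

Let $x,x'\in\mathcal K$, $y=\nabla f(x')-\nabla f(x)$, and $z=x'-D^{-1}y$. The mean value inequality gives $\|z-x'\|_D=\|y\|_{D^{-1}}\le\|x'-x\|_D\le4\rho$. Hence $z\in\mathcal E$, and (3.2) yields

$$f(x)+\langle\nabla f(x),z-x\rangle\le f(z)\le f(x')+\langle\nabla f(x'),z-x'\rangle+\tfrac12\|y\|_{D^{-1}}^2.$$

Rearranging proves the second inequality in (3.1). The first is contained in (3.2). ∎

Now consider one cycle. Denote its iterates by $\mathbf x_0,\mathbf x_1,\dots$, their gradients by $\mathbf g_k$, and their gaps by $e_k=f(\mathbf x_k)-f(x_*)$. For a horizon $n\le T$, let $X_j,V_j,w_j$ be the quantities $X,v_n,w$ of Lemma 2.3 for the $j$-th coordinate, with $z=x_{*,j}$. Define

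$$\mathcal X=\|(X_j)_j\|_D,\qquad\mathcal V=\|(V_j)_j\|_{D^{-1}},\qquad W=\sum_jw_j,\qquad\Phi=e_0+\frac{8\mathcal X\mathcal V}Q.$$

In $\mathcal X$ and $\mathcal V$, the maximum over time is taken separately in each coordinate. The next lemma shows that this costs only logarithmic factors.

**Lemma 3.5.** *Assume H1–H3, and suppose that $\mathbf x_0,\dots,\mathbf x_n\in\mathcal K$ with $n\le T$. Then*

$$e_n+\frac W2\le\Phi,\qquad e_n\le\min_{i\le n}e_i+\frac{8\mathcal X\mathcal V}Q,\tag{3.4}$$

*and*

$$\mathcal X\le\lambda\sqrt{40\kappa\ell\Phi},\qquad\frac{8\mathcal X\mathcal V}Q\le\frac\Phi6,\qquad\Phi\le\frac65e_0.\tag{3.5}$$

*Proof.* The second inequality in (3.1), applied to $B(\mathbf x_k,\mathbf x_{k+1})$, reads

$$e_{k+1}-e_k\le\langle\mathbf g_{k+1},\mathbf x_{k+1}-\mathbf x_k\rangle-\tfrac12\|\mathbf g_{k+1}-\mathbf g_k\|_{D^{-1}}^2.$$

Sum this over $i\le k<n$ and apply Lemma 2.3(ii) in every coordinate. Since $p\le1/(2D_{jj})$ and $\sum_jX_jV_j\le\mathcal X\mathcal V$, we get $e_n\le e_i+8\mathcal X\mathcal V/Q$. For $i=0$, keeping the negative terms gives

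$$e_n+\frac W2+\frac{\mathcal Y^2}4\le\Phi,\qquad\mathcal Y^2:=\sum_{k<n}\|\mathbf g_{k+1}-\mathbf g_k\|_{D^{-1}}^2.\tag{3.6}$$

This proves (3.4).

Next we compare iterates that are $h$ steps apart. The gaps are nonnegative, so telescoping gives $\sum_{a<n}(e_{a\oplus h}-e_a)\le he_n$. By Lemma 2.3(iii) and (3.6),

$$\sum_{a<n}B(\mathbf x_{a\oplus h},\mathbf x_a)\le he_n+10\,\ell hW\le20\,\ell h\Phi.$$

By (3.1), for every $h\ge1$,

$$\frac1h\sum_{a<n}\|\mathbf x_{a\oplus h}-\mathbf x_a\|_D^2\le40\kappa\ell\Phi,\qquad\frac1h\sum_{a<n}\|\mathbf g_{a\oplus h}-\mathbf g_a\|_{D^{-1}}^2\le40\,\ell\Phi.$$

Since $B(\mathbf x_n,x_*)=e_n\le\Phi$, we also have $\|\mathbf x_n-x_*\|_D^2\le2\kappa\Phi$ and $\|\mathbf g_n\|_{D^{-1}}^2\le2\Phi$.

Take $q=\lceil\log_2T\rceil$, so that $q+2\le\lambda$. Apply Lemma 2.4 to each coordinate of $\mathbf x_k-x_*$ and of $\mathbf g_k$. The triangle inequality in the two weighted norms then gives

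$$\begin{aligned}\mathcal X&\le\sqrt{2\kappa\Phi}+(q+1)\sqrt{40\kappa\ell\Phi}\le\lambda\sqrt{40\kappa\ell\Phi},\\ \mathcal V&\le\mathcal Y+\sqrt{2\Phi}+(q+1)\sqrt{40\ell\Phi}\le\lambda\sqrt{40\ell\Phi}.\end{aligned}$$

In the last step we used $\mathcal Y\le2\sqrt\Phi$. Assumption H3 now yields

$$\frac{8\mathcal X\mathcal V}Q\le\frac{320\,\ell\lambda^2\sqrt\kappa}Q\,\Phi\le\frac\Phi6.$$

Therefore $\Phi\le e_0+\Phi/6$, which completes the proof of (3.5). ∎

*Proof of Theorem 3.3.* Consider a cycle with $\mathbf x_0\in\mathcal K$ and $e_0\le\rho^2/(2\kappa)$. By Lemma 3.4, the first cycle has these properties.

We first show that the cycle stays in $\mathcal K$. Suppose $\mathbf x_0,\dots,\mathbf x_n\in\mathcal K$ with $n<T$. By Lemma 2.3(i), (3.1), Lemma 3.5, and H3,

$$\begin{aligned}\|\mathbf x_{n+1}-x_*\|_D&\le\|\mathbf x_n-x_*\|_D+\tfrac12\|\mathbf g_n\|_{D^{-1}}+\frac{4\mathcal X}Q\\&\le\Big(\frac32+\frac{18\lambda\sqrt\ell}Q\Big)\sqrt{2\kappa\Phi}\le1.51\sqrt{6/5}\,\rho<2\rho.\end{aligned}$$

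By induction, Lemma 3.5 applies for every $n\le T$. In particular, $e_n\le\frac65e_0$ throughout the cycle.

We next show that the cycle halves the gap. Take $n=T$. By (3.2),

$$e_k+\frac1{2\kappa}\|\mathbf x_k-x_*\|_D^2\le\langle\mathbf g_k,\mathbf x_k-x_*\rangle.$$

Sum over $k<T$ and apply Lemma 2.3(iv) in every coordinate. Because $1/(2^\ell p)\le m\le D_{jj}$, the squared distances on the right are absorbed by those on the left. Using $T=\ell Q^2$, (3.4), and (3.5), we find

$$\min_{k<T}e_k\le\frac1T\Big(\frac\kappa2W+8\ell Q\mathcal X\mathcal V\Big)\le\Big(\frac\kappa T+\frac16\Big)\Phi.$$

Assumption H3 implies $\kappa/T\le1/12$. The second inequality in (3.4) therefore gives

$$e_T\le\Big(\frac1{12}+\frac16+\frac16\Big)\frac65e_0=\frac{e_0}2.$$

The next cycle thus starts under the same conditions, and the bound on the objective gap follows by induction. The bound on the distance follows from it and from Lemma 3.4. Finally, the least $Q$ satisfying H3 gives $T=O(\kappa\ell^3\log^4(2\kappa\ell))$, and $\lceil\log_2(1/\varepsilon)\rceil$ cycles suffice. ∎

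On the whole space, $\kappa$ need not be known. Start Algorithm 3.1 with $Q=1$. At the endpoint $x$ of the $i$-th cycle with the current $Q$, test whether

$$\|\nabla f(x)\|^2\le Q^2\,\frac Mm\,2^{-i}\,\|g^{(0)}\|^2.\tag{3.7}$$

If the test fails, double $Q$ and start again from $x^{(0)}$.

**Corollary 3.6.** *Assume H1 with $\mathcal C=\mathbb R^d$. From every starting point, this procedure doubles $Q$ finitely often, and its cycle endpoints converge geometrically to $x_*$. For $0<\varepsilon<1$, it finds a point with $\|\nabla f(x)\|\le\varepsilon\|g^{(0)}\|$ within*

$$O\Big(\kappa\,\ell^3\log^4(2\kappa\ell)\,\log\frac{2\kappa M}{m\varepsilon}\Big)$$

*gradient evaluations, with an absolute implied constant.*

*Proof.* Let $Q_*$ be the least power of two satisfying H3. For $Q=Q_*$, Theorem 3.3 and Lemma 3.4 give

$$\|\nabla f(x)\|^2\le2M\big(f(x)-f(x_*)\big)\le\kappa\,\frac Mm\,2^{-i}\|g^{(0)}\|^2$$

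after $i$ cycles. Since $\kappa\le Q_*^2$, the test never fails for this value, and so $Q\le Q_*$ throughout. For the final value of $Q$, (3.7) holds for every $i$, and (3.3) gives geometric convergence.

For each value of $Q$, either the test fails or the accuracy is reached within $\lceil\log_2(Q_*^2M/(m\varepsilon^2))\rceil$ cycles. The cycle lengths for $Q=1,2,4,\dots,Q_*$ add up to at most $\frac43\ell Q_*^2$. The claim follows from $Q_*=O(\ell\sqrt\kappa\log^2(2\kappa\ell))$. ∎

### 3.3. The asymptotic factor

When M3 happens to hold, the factor $\xi$ of [1] can be smaller than the factor in Theorem 3.3. For the value of $\kappa$ in Proposition 3.2, $\xi$ equals

$$\xi_\kappa=\frac{\kappa-1}{\kappa+1}.$$

We now show that every factor above $\xi_\kappa$ is attainable without M3, if constants depending on $d$ are accepted.

Fix $\zeta\in(0,1)$ and $\eta\in(0,1]$. Keep a vector $z\in\mathbb R^d$, initially $z_j=-\log M$, and put $P=\operatorname{diag}(e^{z_j})$. At a point $x$ with gradient $g$, solve the subproblem with $S_{jj}=\theta(\alpha)e^{-z_j}$. This gives the trial step $s=-Pg$. Let $y=\nabla f(x+s)-g$, and accept the step if $\|g+y\|_P\le\zeta\|g\|_P$. Otherwise, keep $x$ and replace $z$ by $z-\eta\nabla\phi(z)$, where

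$$\phi(u)=\log\sum_{j=1}^d\big(e^{u_j}y_j^2+(1-\zeta^2)e^{-u_j}s_j^2\big).$$

**Theorem 3.7.** *Assume H1, let $1-\zeta^2\le e^{-2\eta}(1-\xi_\kappa^2)$, and put $\Gamma=\exp(2d\ell^2/\eta)$. Suppose that $\mathcal C$ contains $\{x:\|x-x^{(0)}\|_D\le3\Gamma^2\rho\}$, as it does when $\mathcal C=\mathbb R^d$. Then at most $d\ell^2/\eta^2$ trial steps are rejected in total, and the accepted iterates satisfy*

$$\|x^{(k)}-x_*\|_D\le\Gamma\rho\,\zeta^k.$$

Every $\zeta\in(\xi_\kappa,1)$ is allowed once $\eta$ is small enough. The count of rejections uses the classical distance argument for subgradient steps [13].

*Proof.* Since $3\Gamma^2\ge7$, Lemma 3.4 applies. We argue by induction on the trial points, assuming that those generated so far lie in $\mathcal C$.

Put $P_*=\frac{2\kappa}{\kappa+1}D^{-1}$. By H1, $\|P_*^{1/2}\nabla^2f\,P_*^{1/2}-I\|\le\xi_\kappa$ on $\mathcal C$. The mean value inequality gives $\|P_*^{1/2}y-P_*^{-1/2}s\|\le\xi_\kappa\|P_*^{-1/2}s\|$, that is,

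$$\|y\|_{P_*}^2+(1-\xi_\kappa^2)\|s\|_{P_*^{-1}}^2\le2\langle s,y\rangle.$$

Define $z^*$ by $\operatorname{diag}(e^{z_j^*})=e^{-\eta}P_*$. At a rejected step, the last inequality and the condition on $\zeta$ give $e^{\phi(z^*)}\le2e^{-\eta}\langle s,y\rangle$. Expanding the failed test gives $e^{\phi(z)}>2\langle s,y\rangle$. Hence $\phi(z)-\phi(z^*)>\eta$.

The function $\phi$ is convex and $\|\nabla\phi\|\le1$, so the update decreases $\|z-z^*\|^2$ by at least $2\eta^2-\eta^2=\eta^2$. Initially, $|z_j-z_j^*|\le\ell$ for every $j$. This bounds the number of rejections. It also shows that $\|z-z^*\|\le\sqrt d\,\ell$ throughout, whence $\Gamma^{-1}D^{-1}\preceq P\preceq\Gamma D^{-1}$.

An accepted step multiplies $\|g\|_P$ by at most $\zeta$, and a rejection multiplies it by at most $e^{\eta/2}$. Initially $P\preceq D^{-1}$. Therefore

$$\|g^{(k)}\|_{D^{-1}}\le\Gamma^{1/2}\,\Gamma^{1/4}\,\zeta^k\|g^{(0)}\|_{D^{-1}},$$

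and (3.3) gives the stated estimate. The next trial step satisfies $\|s\|_D\le\Gamma\|g^{(k)}\|_{D^{-1}}\le\Gamma^2\rho$. Its endpoint is within $(1+\Gamma+\Gamma^2)\rho\le3\Gamma^2\rho$ of $x^{(0)}$, which completes the induction. ∎

## 4. Two badly scaled problems

**Example 4.1.** Let $d\ge3$, let $\Lambda$ be a positive diagonal matrix, and put $b=d^{-1/2}(1,\dots,1)^\top$. Consider

$$f(x)=\tfrac12\|\Lambda x\|^2+3\log\cosh\langle b,\Lambda x\rangle.$$

Condition (1.3) holds on $\mathbb R^d$ with $D=4\Lambda^2$ and $\kappa=4$. The only stationary point is $0$, where the Hessian is $\Lambda(I+3bb^\top)\Lambda$. In a row with the smallest $\Lambda_{jj}$, strict diagonal dominance fails because $3(d-1)/d\ge1+3/d$. By Proposition 3.2, the theorem of [1] applies from no starting point.

Given bounds $m\le4\Lambda_{jj}^2\le M$, Theorem 3.3 applies from every starting point. It gives $O(\ell^3\log^4(2\ell)\log(2/\varepsilon))$ iterations in every dimension.

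**Example 4.2.** Let $f(x)=\frac12(\mu x_1^2+Lx_2^2)$ with $L\ge2\mu>0$, so that $\kappa_*=1$. Put $c=(L-\mu)/(L+\mu)$. For fixed $\alpha>1$, the spectral algorithm [1, Algorithm 3.3] takes the step $-\theta(\alpha)g^{(k)}/S^{(k)}$, where $S^{(k)}$ is the Rayleigh quotient of the previous step. Initialize it with $x^{(0)}-x^{(-1)}$ parallel to $g^{(0)}$.

If $\theta(\alpha)(L+\mu)/2<L$, choose $g^{(0)}$ with Rayleigh quotient $\theta(\alpha)(L+\mu)/2$. The step size is then $2/(L+\mu)$. The two gradient components are multiplied by $c$ and $-c$, so the Rayleigh quotient never changes. In the remaining case $\theta(\alpha)-1\ge c$. If $x^{(0)}$ is then taken on a coordinate axis, each step multiplies the error by $1-\theta(\alpha)$.

Thus, for every $\alpha$, the worst case of the spectral algorithm requires at least a constant times $(L/\mu)\log(1/\varepsilon)$ iterations. With $m=\mu$ and $M=L$, the bound of Theorem 3.3 is polylogarithmic in $L/\mu$.

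No other choice of scalar steps removes the polynomial dependence uniformly in $d$. Methods whose steps lie in the span of the computed gradients obey the classical lower bound of order $\sqrt{L/\mu}$ on quadratics of large dimension [12]. That bound is invariant under rotations, so it holds for diagonal quadratics, for which $\kappa_*=1$.

## 5. Concluding remarks

Under the two-sided Hessian bound (1.3), the explicit subproblems of [1] can be steered by a rule in which each variable sees only its own partial derivatives. This has two consequences.

- Geometric convergence requires neither diagonal dominance nor a hypothesis on the iterates. It is global when (1.3) holds on $\mathbb R^d$.
- Given crude bounds on the unknown scaling, the complexity is that of fixed-step gradient descent in the best diagonal scaling, up to logarithmic factors that do not involve $d$.

The numerical constant in H3 is large. We have not optimized it or the powers of the logarithms, and we make no claim about practical performance. In the semilocal setting, Proposition 3.2 needs an initial gradient seven times smaller than in [1]. When $D$ is known, momentum methods need only $O(\sqrt\kappa\log(1/\varepsilon))$ gradients. We do not know whether a dimension-free bound of that order is possible when $D$ is unknown.
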